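# The Exact Rate at Which LION Approaches KKT Points

Claude

*Autonomous unpublished manuscript*

## Abstract

With decoupled weight decay, the LION optimizer minimizes its objective over a box. Dong, Li and Lin proved that a certain Karush–Kuhn–Tucker (KKT) gap is $\mathcal O(\sqrt d\,K^{-1/4})$ after $K$ iterations in dimension $d$, which suggests that LION solves this constrained problem as fast as SGD. We show that this conclusion depends on the choice of measure. For the standard KKT residual, the Euclidean norm of the projected gradient mapping, the worst-case rate of optimally tuned LION is $\Theta(d^{1/4}K^{-1/8})$. LION therefore needs order $\varepsilon^{-8}$ iterations where projected SGD needs $\varepsilon^{-4}$. The lower bound holds for every constant learning rate and pair of momentum parameters, for the best iterate, and in every dimension above an absolute constant. It is tight in all problem parameters, and it implies that the bound of Dong, Li and Lin can be improved only by a constant factor. Replacing weight decay by a projection restores the rate $K^{-1/4}$.

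## 1. Introduction

Weight decay is part of almost every recipe for training deep networks. For the sign-based optimizer LION [1] it has a precise meaning: a decay coefficient $\lambda$ turns the method into a solver for minimizing $f$ subject to $\|\boldsymbol\theta\|_\infty\le1/\lambda$ [2]. Dong, Li and Lin [3] made this quantitative. They proved that
$$\mathrm{Gap}(\boldsymbol\theta)=\lambda\langle\nabla f(\boldsymbol\theta),\boldsymbol\theta\rangle+\|\nabla f(\boldsymbol\theta)\|_1,$$
which vanishes exactly at KKT points, decays as $\mathcal O(\sqrt d\,K^{-1/4})$. They concluded that LION keeps pace with SGD, and noted the absence of a lower bound for the dimension factor.

The usual $K^{-1/4}$ guarantee for projected SGD [4], however, concerns the gradient mapping $\mathcal G$, also called the natural residual. Let $L$ be the smoothness constant, and let $h_i$ be the distance from $\theta_i$ to the face of the box towards which $-\nabla_if$ points. Then
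$$\mathrm{Gap}=\lambda\sum_i|\nabla_if|\,h_i,\qquad|\mathcal G_i|=\min\{|\nabla_if|,\,Lh_i\}.\tag{1}$$
A coordinate with gradient $\varepsilon$ at distance $\varepsilon$ from its face has a residual of order $\varepsilon$, but adds only order $\varepsilon^2$ to the gap. So the result of [3] gives just $K^{-1/8}$ for the residual.

One might expect a sharper analysis or a different tuning to recover the lost square root. In this paper we prove that neither can.

**Paper organization.** Section 2 fixes notation, reviews earlier work and lists our contributions. Section 3 states the results, Section 4 explains the main example, and Section 5 concludes. The proofs are in Appendix A.

## 2. Background

We study
$$\min_{\boldsymbol\theta\in\mathcal F}f(\boldsymbol\theta),\qquad\mathcal F=\{\boldsymbol\theta\in\mathbb R^d:\|\boldsymbol\theta\|_\infty\le1/\lambda\},$$
with access to stochastic gradients. In learning problems $f(\boldsymbol\theta)=\mathbb E\hat f(\boldsymbol\theta,\zeta)$, and each stochastic gradient comes from an independent sample $\zeta$.

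### 2.1 Notations

Vectors are bold, superscripts on iterates count iterations, and subscripts select coordinates. We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for the projection onto $\mathcal F$, and $f^\star=\min_{\mathcal F}f$. The Euclidean radius of $\mathcal F$ is $D=\sqrt d/\lambda$. In (1),
$$\mathcal G(\boldsymbol\theta)=L\big(\boldsymbol\theta-\Pi(\boldsymbol\theta-\nabla f(\boldsymbol\theta)/L)\big),\qquad h_i(\boldsymbol\theta)=1/\lambda+\theta_i\,\mathrm{sign}(\nabla_if(\boldsymbol\theta)).$$
The letter $C$ denotes absolute constants that may change from line to line.

### 2.2 Related Work

Chen et al. [2] identified the constrained problem that LION solves, and Dong et al. [3] proved the rate above. Sfyraki and Wang [5] showed that LION is a stochastic Frank–Wolfe method and that $\mathrm{Gap}/\lambda$ is its Frank–Wolfe gap. Comparisons between this gap and projected gradients are standard [6], and the slowness of Frank–Wolfe methods near a face is classical in the convex case [7]. Davis and Drusvyatskiy [4] proved the rate $K^{-1/4}$ for projected SGD in a measure equivalent to $\|\mathcal G\|$.

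On the side of lower bounds, Arjevani et al. [8] proved $\Omega(K^{-1/4})$ without constraints. Buzaglo and Kornowski [9] obtained the same order for the Frank–Wolfe gap of zero-respecting algorithms. Both results let the dimension grow with $K$. Closest to our work, Tao et al. [10] proved $\Omega(K^{-1/4})$ in fixed dimension for every constant tuning of SignSGD with momentum and of Muon. They use one momentum parameter, with no weight decay or constraint. We know of no earlier lower bound of order larger than $K^{-1/4}$ for the residual of tuned LION.

Our proof borrows several ideas. Gradients that cancel inside the momentum buffer, and noise that moves the buffer in a single step, appear in [10]; our Cases 2 and 3 use variants of them. Skewed noise is a known obstacle for sign methods [11]. Drori and Shamir [12] prove lower bounds by prescribing a trajectory and interpolating. Case 5 is modelled on Brownian ratchets [13], and Case 6 on Whitney's function that is not constant on an arc of critical points [14].

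### 2.3 Contributions

We determine the worst-case natural residual of tuned LION up to an absolute constant, for all large $K$. Its exponent is $1/8$, so LION is polynomially slower than projected SGD on the problem that it implicitly solves. The same instances show that the constrained bound of [3], including its factor $\sqrt d$, is optimal over all constant tunings. We also trace the loss to the weight decay step by showing that a projected version of LION does not suffer from it.

## 3. Convergence Rate Analysis

We use the algorithm, momentum initialization and assumptions of [3].

**Algorithm 1 (LION).** Take $\boldsymbol\theta^1\in\mathcal F$ and $\mathbf m^0=\mathbf g^1$. For $k=1,\dots,K$, receive a stochastic gradient $\mathbf g^k$ at $\boldsymbol\theta^k$ and set
$$\begin{aligned}\mathbf c^k&=\beta_1\mathbf m^{k-1}+(1-\beta_1)\mathbf g^k,\\ \boldsymbol\theta^{k+1}&=\boldsymbol\theta^k-\eta\big(\mathrm{sign}(\mathbf c^k)+\lambda\boldsymbol\theta^k\big),\\ \mathbf m^k&=\beta_2\mathbf m^{k-1}+(1-\beta_2)\mathbf g^k.\end{aligned}$$

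A *tuning* is a choice of $\eta\in(0,1/\lambda)$ and $\beta_1,\beta_2\in[0,1)$. It may depend on $K$ and on all problem parameters. The bound on $\eta$ keeps the iterates feasible. Let $\mathbb E_k$ denote expectation given the history before $\mathbf g^k$ is drawn.

**Assumption 1** (Smoothness). $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2** (Unbiasedness). $\mathbb E_k[\mathbf g^k]=\nabla f(\boldsymbol\theta^k)$.

**Assumption 3** (Bounded variance). $\mathbb E_k\|\mathbf g^k-\nabla f(\boldsymbol\theta^k)\|^2\le\sigma^2$.

An *$(L,\sigma,\Delta)$-instance* consists of an objective and an oracle satisfying these assumptions, and a starting point with $f(\boldsymbol\theta^1)-f^\star\le\Delta$. Put
$$V_K=(\sigma^2L\Delta/K)^{1/4}.$$
In this notation the tuning of [3] is
$$1-\beta_1=1-\beta_2=\frac{V_K^2}{\sigma^2},\qquad\eta=\frac{V_K^3}{\sigma^2L\sqrt d},\qquad\text{for }K\ge\max\Big\{\frac{\sigma^6}{L^3\Delta^3},\frac{L\Delta}{\sigma^2}\Big\}.\tag{2}$$
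When $\eta\lambda\le1$, Theorem 2 and Corollary 3 of [3] give, on every instance,
$$\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{Gap}(\boldsymbol\theta^k)\le15\sqrt d\,V_K.\tag{3}$$

### 3.1 LION with Weight Decay

We first compare the two measures. The following lemma is immediate from (1) and $\lambda h_i\le2$.

**Lemma 1.** *On $\mathcal F$,*
$$\frac\lambda L\|\mathcal G\|^2\le\mathrm{Gap}\le\max\Big\{2,\frac{\lambda\|\nabla f\|_\infty}L\Big\}\|\mathcal G\|_1.$$

The residual thus controls the gap linearly, while the converse costs a square root. Our main theorem says that LION pays this cost in full.

**Theorem 2.** *There are absolute constants $d_0$ and $c_0>0$ with the following property. Let $d\ge d_0$, $L,\sigma,\lambda>0$ and $0<\Delta\le LD^2$, and let $K$ be sufficiently large in terms of these parameters. For every tuning there is an $(L,\sigma,\Delta)$-instance on which, with probability at least $1/2$,*
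$$\|\mathcal G(\boldsymbol\theta^k)\|\ge\frac{\|\mathcal G(\boldsymbol\theta^k)\|_1}{\sqrt d}\ge c_0\sqrt{\frac{L\sqrt d}{\lambda}}\left(\frac{\sigma^2L\Delta}K\right)^{1/8}\quad\text{for all }k\le K.$$
*Moreover:*

*(i) For the tuning (2), $f$ can be taken to be a convex quadratic.*

*(ii) If $\eta\lambda$ is not an algebraic integer, in particular if it is rational, the oracle can be taken as $\mathbf g^k=\nabla\hat f(\boldsymbol\theta^k,\zeta^k)$ with i.i.d. samples $\zeta^k$ and $f=\mathbb E\hat f(\cdot,\zeta)$.*

For a measure $\Phi$, define the optimally tuned worst-case error
$$\mathcal W_K(\Phi)=\inf_{\text{tunings}}\ \sup_{\text{instances}}\ \mathbb E\min_{k\le K}\Phi(\boldsymbol\theta^k).$$
Theorem 2 and Lemma 1 bound it from below. Inequality (3), Lemma 1 and Jensen's inequality give matching upper bounds.

**Corollary 3.** *In the setting of Theorem 2, up to absolute constants,*
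$$\mathcal W_K(\mathrm{Gap})\asymp\sqrt d\,V_K,\qquad\mathcal W_K(\|\mathcal G\|)\asymp\sqrt{LDV_K},\qquad\mathcal W_K(\|\mathcal G\|_1)\asymp\sqrt{d\,LDV_K}.$$
*The same holds with the minimum over $k$ replaced by the average.*

So the right side of (3) cannot be lowered by more than a constant. The weights on its left side cannot be strengthened to a smaller power either. For $0<\alpha<1$ we have $\sum_i|\nabla_if|(\lambda h_i)^\alpha\ge(\lambda/L)^\alpha\|\mathcal G\|_\infty^{1+\alpha}$, which is $\Omega(K^{-(1+\alpha)/8})$ on our instances.

On diagonal matrices, the polar factor acts as the entrywise sign and projection onto a spectral ball acts as clipping. Placing our instances on the diagonal therefore extends Theorem 2 to the matrix form of Algorithm 1, that is, to Muon with weight decay and exact orthogonalization [5].

### 3.2 LION with Projection

The sign and the momentum are compatible with the faster rate once the constraint is enforced differently.

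**Theorem 4.** *Replace the parameter update in Algorithm 1 by $\boldsymbol\theta^{k+1}=\Pi(\boldsymbol\theta^k-\eta\,\mathrm{sign}(\mathbf c^k))$. With the tuning (2), on every $(L,\sigma,\Delta)$-instance,*
$$\frac1K\sum_{k=1}^K\mathbb E\|\mathcal G(\boldsymbol\theta^k)\|_1\le9\sqrt d\left(\frac{\sigma^2L\Delta}K\right)^{1/4}.$$

## 4. The Main Example

This section is an informal guide to the proof. Take $\lambda=1$. Let $x\in[-1,1]$ be one coordinate, and let $y_+,y_-\in[0,2]$ be the distances of two other coordinates from the face $-1$. Consider
$$f_0(x,y_+,y_-)=\tfrac12(y_+-\epsilon x)^2+\tfrac12(y_-+\epsilon x)^2.\tag{4}$$

In one step LION can increase $y_\pm$ by about $2\eta$, but it can decrease $y_\pm$ only by $\eta y_\pm$. Suppose that $x$ swings between $-1/4$ and $1/4$ every $\mathcal O(1/\eta)$ steps. Each $y_\pm$ is then lifted to order $\epsilon$ once per swing, and loses only a constant factor before the next lift. At all times one of the two is pushed towards its face with a force of order $\epsilon$. The residual never falls below that order.

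The force on $x$ is only $\mathcal O(\epsilon^2)$, so the swing is cheap to maintain. With $\sigma$ and $\Delta$ of order one, there are three main ways to do it.

- If $1-\beta_2\gtrsim\epsilon^4$, the noise left in the momentum buffer overrides that force.
- If the momentum is longer and $\eta\gtrsim\epsilon^6$, a fine corrugation of $f$ converts noise into directed motion.
- If $\eta\lesssim\epsilon^6$, the initial suboptimality pays for $\epsilon^{-2}$ swings, which last at least order $\epsilon^{-8}$ steps.

## 5. Conclusion

Tuned LION converges at the rate $K^{-1/4}$ in the gap of [3] and at the rate $K^{-1/8}$ in the natural residual, and both rates are exact. These are worst-case statements for large $K$. The instances depend on the tuning, several use exact arithmetic, and we have not optimized the constants. Whether time-varying hyperparameters can improve the exponent $1/8$ remains open.

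## Appendix A. Proof of the Theorems

We reduce Theorem 2 to a normalized statement, prove that statement in six cases, and then prove Theorem 4.

### A.1 Proof of Theorem 2

**Proposition 5.** *There are absolute constants $n$ and $C_0\ge1$ such that the following holds for $\lambda=1$. Fix $\sigma>0$ and $\Delta\in(0,1]$, let $K$ be sufficiently large, and put $\epsilon=(\sigma^2\Delta/K)^{1/8}$. For every tuning there is a $(C_0,C_0\sigma,C_0\Delta)$-instance in $\mathbb R^n$ on which, with probability at least $1/2$,*
$$\max_i\min\{|\nabla_if(\boldsymbol\theta^k)|,h_i(\boldsymbol\theta^k)\}\ge\epsilon/C_0\quad\text{for all }k\le K.\tag{5}$$

Take $d_0=n$. Apply the proposition with $\bar\sigma=\sigma/(LD)$, $\bar\Delta=\Delta/(LD^2)$ and learning rate $\eta\lambda$, and call the resulting objective $F$. Form $\lfloor d/n\rfloor$ disjoint blocks $\boldsymbol\theta_{(j)}$ of $n$ coordinates, and set
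$$f(\boldsymbol\theta)=\frac L{C_0\lambda^2}\sum_jF(\lambda\boldsymbol\theta_{(j)}).$$
Start each $\lambda\boldsymbol\theta_{(j)}$ at the normalized starting point, and give all blocks the same noise, scaled by $L/(C_0\lambda)$. This is an $(L,\sigma,\Delta)$-instance.

The sign is invariant under positive scaling, so each $\lambda\boldsymbol\theta_{(j)}^k$ follows the normalized run. Under (5), at least $d/(2n)$ coordinates have $|\mathcal G_i|\ge L\epsilon/(C_0^2\lambda)$. Since $\epsilon^2=V_K/(LD)$, this is the claimed bound. Parts (i) and (ii) are proved in A.4 and A.6. ∎

**Conventions for Proposition 5.** Write
$$\gamma=\eta,\quad q=1-\gamma,\quad a=1-\beta_2,\quad b=1-\beta_1,\quad\mu=4\epsilon^2,\quad\delta=1/100.$$
We freely assume that $\epsilon$ is small in terms of $\sigma$ and $\Delta$ alone. In particular, $Ke^{-1/(C\epsilon)}$ is as small as we wish. Unused coordinates pad each construction to the common dimension $n$.

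In a single coordinate $x$, with $s^k=\mathrm{sign}(c^k)$, the algorithm reads
$$c^k=(1-b)m^{k-1}+bg^k,\quad m^k=(1-a)m^{k-1}+ag^k,\quad x^{k+1}=x^k-\gamma(s^k+x^k).$$
Each step has length at most $2\gamma$. Coordinates named $y$ are shifted to $[0,2]$, so that $y^{k+1}=qy^k+\gamma(1-s^k)$.

We use the first of the following cases that applies.

| Case | Condition |
|---|---|
| 1 | $\max\{a,b\}\ge\delta$ |
| 2 | $\gamma\ge\delta\epsilon a$ |
| 3 | $a\ge\delta\mu^2/\sigma^2$ |
| 4 | $b\ge\epsilon$ |
| 5 | $\gamma>\mu^3/\sigma^2$ |
| 6 | $\gamma\le\mu^3/\sigma^2$ |

The *$N$-orbit* starts at $\rho_N=(1-q^N)/(1+q^N)$ and alternates $N$ signs $+1$ with $N$ signs $-1$. It has period $2N$ and moves monotonically between $\rho_N$ and $-\rho_N$.

### A.2 Two Lemmas

**Lemma 6.** *(i) In one coordinate, suppose that $g^j\ne0$, that $j=1$ or $m^{j-1}=0$, and that $|g^k|\ge(2/b)|g^{k-1}|$ for $j<k\le l$. Then $s^k=\mathrm{sign}(g^k)$ for $j\le k\le l$.*

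*(ii) Let $\boldsymbol\theta^1,\dots,\boldsymbol\theta^K$ be distinct points at which $\nabla_if=0$ for all $i\in I$. Prescribe any signs $s_i^k\in\{\pm1\}$ for $i\in I$. There is a smooth $\phi$ with $|\phi|\le\epsilon^2$ and $\|\nabla^2\phi\|\le1$ such that the gradients of $f+\phi$ at these points produce the prescribed signs. The other partial derivatives at these points are unchanged.*

*Proof.* (i) The number $c^j$ is a positive multiple of $g^j$. For $k>j$ we have $|m^{k-1}|\le|g^{k-1}|<b|g^k|$.

(ii) Use disjoint bumps to build a smooth, compactly supported function whose $i$th partial derivative at $\boldsymbol\theta^k$ is $(2/b)^ks_i^k$ for $i\in I$ and zero otherwise. Multiply it by a sufficiently small positive number and apply (i). ∎

Say that a sequence $x^1,\dots,x^K$ *swings* if, for an absolute constant $C$, any $\lceil C/\gamma\rceil$ consecutive terms include one that is at least $1/4$ and one that is at most $-1/4$.

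**Lemma 7.** *Let $\gamma<\delta\epsilon a$, and let $x^k\in[-1,1]$ move by at most $2\gamma$ per step. Suppose that $y_\pm^1=\epsilon$ and that $y_\pm$ receive the gradients $g_\pm^k=y_\pm^k\mp\epsilon x^k$. Then $y_\pm^k\le2\epsilon$ for all $k$. If $x$ swings, then for each $k$ one choice of sign gives $g_\pm^k\ge y_\pm^k\ge\epsilon/C$.*

*Proof.* Fix one of the two coordinates. We have $|g^{k+1}-g^k|\le4\gamma$. The error $e_k=m^{k-1}-g^k$ satisfies $e_1=0$ and $e_{k+1}=(1-a)e_k+g^k-g^{k+1}$. Hence
$$|c^k-g^k|\le|e_k|\le4\gamma/a\le4\delta\epsilon.$$
If $y^k>3\epsilon/2$, then $s^k=1$ and $y$ decreases. Thus $y^k\le3\epsilon/2+2\gamma\le2\epsilon$.

If $g^k<-4\delta\epsilon$, then $s^k=-1$. In that event $y$ increases by at least $\gamma$ while $\epsilon x$ moves by at most $2\epsilon\gamma$, so $g$ increases. Since $g^1\ge0$, we always have $g^k\ge-4\delta\epsilon-4\gamma\ge-\epsilon/8$.

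Consequently $y_\pm^k\ge\epsilon/8$ whenever $\pm x^k\ge1/4$, and also at $k=1$. Since $y^{k+1}\ge qy^k$, swinging gives $y_\pm^k\ge(\epsilon/8)q^{\lceil C/\gamma\rceil}$ for all $k$, which is at least a constant multiple of $\epsilon$. Finally, choose the sign for which $\pm x^k\le0$. ∎

### A.3 Proof of Proposition 5 in Cases 1 and 2

**Case 1.** Take $f=\epsilon(x_1+x_2)$ and start at the origin. Add the noise $(\xi^k,-\xi^k)$, where $\xi^k=\pm t_k$ with equal probabilities. Write $\mathbf m^k=(\epsilon+u^k,\epsilon-u^k)$ and $\mathbf c^k=(\epsilon+v^k,\epsilon-v^k)$. Set $t_1=3\epsilon$, so that $|u^1|=|v^1|=3\epsilon$. For $k\ge2$, choose $t_k$ as follows.

- If $b\ge a/10$, take $t_k=0$ when $(1-b)|u^{k-1}|>\epsilon$, and $t_k=3\epsilon/b$ otherwise. Then $|v^k|>\epsilon$.
- If $b<a/10$, take $t_k=0$ when $(1-a)|u^{k-1}|\ge3\epsilon$, and $t_k=6\epsilon/a$ otherwise. Then $|u^k|\ge3\epsilon$ always, so $|v^k|\ge2.7\epsilon-0.6\epsilon>\epsilon$.

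In both cases $t_k\le30\epsilon/\delta\le\sigma$. The two signs are always opposite, so $x_1^k+x_2^k=0$. A nonnegative coordinate has gradient $\epsilon$ and $h_i\ge1$, which gives (5).

**Case 2.** Let $N=\lceil\delta^2\epsilon/\gamma\rceil$ and $\rho=\rho_N$. Then $Na\le2\delta$ and $\rho\ge(1-e^{-\gamma N})/2\ge\delta^2\epsilon/4$.

Let $x^k$ follow the signs of the $N$-orbit from $x^1=\rho-t$, where $0<t<\rho/4$. It differs from the orbit by $-q^{k-1}t$. For all but finitely many $t$ the points $x^1,\dots,x^K$ are distinct, and we fix such a $t$.

The rising half of the orbit is concave in time, so it is at least $\rho/2$ on its last quarter. Hence any $2N$ consecutive indices include at least $N/4$ with $x^k\ge\rho/4$. By symmetry they include at least $N/4$ with $x^k\le-\rho/4$.

Fix a smooth nondecreasing $\Psi$ that equals $-1$ on $(-\infty,0]$ and $40$ on $[1/4,\infty)$. Put
$$f=\epsilon^2\sum_\pm\sin(y_\pm/\epsilon)\,\Psi(\pm x/\rho),\qquad y_\pm^1=0.$$
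This function is $C$-smooth and $|f|\le80\epsilon^2$. On the line $y_+=y_-=0$ we have $\partial_xf=0$ and $\partial_{y_\pm}f=\epsilon\Psi(\pm x/\rho)$. Add the perturbation of Lemma 6(ii), so that LION follows $x^k$ as long as it stays on this line.

The only noise is a common term $\pm2\epsilon$ added to both $y$-derivatives at the first step. With probability $1/2$ it is positive, and then $c^1=m^1\ge\epsilon$ in both coordinates.

Suppose that $m^j\ge\epsilon$ in both and that the run is on the line. During the next $2N$ steps, by induction,
$$m\ge(1-4Na)\epsilon\ge\epsilon/2,\qquad c\ge(1-b)\epsilon/2-b\epsilon>0,$$
so the run stays on the line. At the end of these steps,
$$m^{j+2N}\ge(1-4Na)\epsilon+\frac N4\cdot\frac a2\cdot40\epsilon\ge\epsilon.$$
Thus $y_\pm^k=0$ for all $k$. At each step one of the two derivatives equals $-\epsilon$, with $h_i=2$. This gives (5). ∎

### A.4 Proof of Proposition 5 in Cases 3, 4 and 5

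Take $f=f_0+U(x)$, with $f_0$ from (4). The function $U$ will be $C$-smooth with $|U'|\le6\mu$. Start at $x^1=1$ and $y_\pm^1=\epsilon$, where $f-f^\star\le C\epsilon^2$. Only the $x$-derivative is noisy, and only for $k\ge2$. Lemma 7 gives, on every run,
$$w^k:=\partial_xf_0(\boldsymbol\theta^k)=\epsilon(y_-^k-y_+^k+2\epsilon x^k),\qquad|w^k|\le\mu.$$

From $k=2$ on, the oracle alternates leftward and rightward *sweeps*. A leftward sweep ends at a point $x\le-1/4$, and a rightward sweep at a point $x\ge1/4$. We show that, except with probability $CKe^{-1/(C\epsilon)}$, no sweep lasts more than $C/\gamma$ steps. Then $x$ swings, and Lemma 7 gives (5).

In Cases 3 and 4, let $U=0$. Put $\tau=1$ in leftward sweeps and $\tau=-1$ in rightward sweeps, and end a sweep as soon as $\tau x\le-1/4$. We use the following fact.

$(\ast)$ *A sweep cannot contain $J\ge8/\gamma$ consecutive steps of which at most $J/4$ have $s^k\ne\tau$.*

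Indeed, $\tau x$ would fall by $\gamma\sum(\tau s^k+\tau x^k)>\gamma(J/2-J/4)\ge2$.

**Case 3.** With probability $1-a$, return $g^k=m^{k-1}$. With probability $a$, perform a *refresh* by returning $g^k=m^{k-1}+(Z-m^{k-1})/a$, where
$$Z=\begin{cases}w^k+2\mu\tau&\text{with probability }19/20,\\w^k-38\mu\tau&\text{with probability }1/20.\end{cases}$$
Since $Z$ has mean $w^k$, so does $g^k$. A refresh sets $m^k=Z$, and otherwise $c^k=m^k=m^{k-1}$. Thus $|m^k|\le39\mu$, and the variance is at most $C\mu^2/a\le C\sigma^2$.

Consider a window of $H=\lceil20/a\rceil$ steps. Mark a step if it is a refresh, if no refresh precedes it in the window, or if the latest such refresh drew the second value. When the window lies in a sweep, unmarked steps have $s^k=\tau$. The expected number of marks is at most $aH+1/a+H/20\le H/8$, and the marks in disjoint windows are independent.

Take $W=\lceil8/(\gamma H)\rceil$ consecutive windows. Since $\gamma<\delta\epsilon a$, we have $W\ge1/\epsilon$ and $8/\gamma\le WH\le9/\gamma$. By Hoeffding's inequality, more than a quarter of their steps are marked with probability at most $e^{-W/32}$. A union bound over starting indices and $(\ast)$ finish this case.

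After normalization, the tuning (2) is $a=b=\epsilon^4/\sigma^2$ and $\gamma=a\epsilon^2$. It falls in Case 3, where $f=f_0$. This proves Theorem 2(i).

**Case 4.** Return $g^k=w^k+\xi^k$, where $\xi^k=3\mu\tau/b$ with probability $7/8$ and $\xi^k=-21\mu\tau/b$ otherwise. The noise has mean zero and variance $63\mu^2/b^2\le C\epsilon^2\le\sigma^2$.

The momentum $m^k$ is a convex combination of the $w^j$ plus $u^k=a\sum_{j=2}^k(1-a)^{k-j}\xi^j$. Azuma's inequality gives
$$\Pr(|u^k|>\mu)\le2\exp\Big(-\frac{b^2}{882a}\Big)\le2e^{-1/\epsilon},$$
because $b\ge\epsilon$ and $a<\epsilon^4/\sigma^2$. If none of these events occurs, then $|c^k-b\xi^k|\le2\mu$, and so $s^k=\mathrm{sign}(\xi^k)$ for all $k\ge2$.

Among $J=\lceil8/\gamma\rceil$ consecutive draws, more than $J/4$ take the second value with probability at most $e^{-J/32}$. A union bound and $(\ast)$ again finish the case.

**Case 5.** Put $T=\mu/\gamma$. The condition of this case and the failure of the earlier ones give
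$$\mu^2T<\sigma^2,\qquad aT<1/100,\qquad b/a<T/400.$$
Also $T>400\epsilon/a>\sigma^2/\epsilon^3$, so $T$ is large.

Choose an even integer $M$ with $x_0=(M+\frac12)\mu\in[1/4,1/3]$, and let
$$U'(x)=\begin{cases}6\mu\sin(\pi x/\mu),&|x|\le x_0,\\6\mu\,\mathrm{sign}(x),&|x|>x_0.\end{cases}$$
This function is odd and $6\pi$-Lipschitz. We describe a leftward sweep. Rightward sweeps are its mirror image, since we use nothing about $w^k$ except $|w^k|\le\mu$.

Let $\bar g^k=U'(x^k)+w^k$ be the true derivative, so that $|\bar g^k|\le7\mu$. Set $u_j=x_0-2j\mu$ for $0\le j\le M$, and $u_{M+1}=-x_0$. We have $\bar g^k\ge2\mu$ on the zones
$$I_0=[x_0-\mu/3,\,1],\qquad I_j=[u_j-\mu/3,\,u_j+\mu/3]\quad(1\le j\le M).$$
Write $S^k=m^k/a$, so that $S^k=(1-a)S^{k-1}+g^k$. Since $b/a<T/400$,
$$|g^k|\le7\mu\ \text{ and }\ |S^{k-1}|\ge\mu T/10\quad\Longrightarrow\quad s^k=\mathrm{sign}(S^{k-1}).\tag{6}$$

*The oracle.* Let $Q=51\mu T$. To *request* a value $v\in[-1000\mu,\bar g^k]$ means to return $v+Q$ with probability $(\bar g^k-v)/Q$, and $v$ otherwise. We call the first outcome a *kick*. A request is unbiased, and its variance is at most $1007\mu Q\le C\sigma^2$.

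A sweep starts with $x\ge x_0$ and with either $S\le0$ or $S\ge50\mu T$. The first sweep qualifies because $S^1=\bar g^1/a\ge5\mu/a$. For $j=0,\dots,M$, the oracle runs the three phases below. It passes directly to the third if $S\ge50\mu T$ at the outset, or as soon as a kick occurs.

1. *Brake.* Until $S=0$, request the point of $[-1000\mu,\bar g^k]$ nearest to $-(1-a)S^{k-1}$.
2. *Hold.* Let $u$ be the position at which braking ended, and let $\kappa_k=\frac\mu2(b/2)^{K-k}$. Request $\kappa_k$ if $x^k\ge u$, and $-\kappa_k$ otherwise.
3. *Coast.* Return $\bar g^k$ until $x\le u_{j+1}$.

We check by induction that $x\in I_j$ throughout the first two phases, so that all requests are valid, and that $|S|\le7\mu/a$ at all times.

*Braking.* For $j\ge1$, braking starts within $2\gamma$ of $u_j$ with $0<S<50\mu T$. Each step but the last lowers $S$ by at least $1000\mu$, so there are at most $T/20+1$ steps.

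For $j=0$, braking starts with $S\le0$. Each step but the last returns $\bar g^k$ and raises $S$ by at least $2\mu$, so there are at most $4/a$ steps. By (6), $x$ does not decrease while $S\le-\mu T/10$. After that, at most $T/20+1$ steps remain.

*Holding.* Until the kick, Lemma 6(i) keeps $x$ within $2\gamma$ of $u$, and $|S|\le\sum_k\kappa_k\le\mu$. Counting the arrival, the braking, the hold and the kick step, $x$ stays within $\mu/10+8\gamma\le\mu/3$ of $u_j$ when $j\ge1$. When $j=0$, it is never further than this below $x_0$. Thus $x\in I_j$.

*Kicks.* A kick requires $v<\bar g^k$, and then $(1-a)S^{k-1}+v\in[-\mu,50\mu T]$. It therefore leaves $S\in[50\mu T,101\mu T]$, and $101\mu T<7\mu/a$. The other braking and holding steps, and all steps that return $\bar g^k$, also preserve $|S|\le7\mu/a$.

*Coasting.* This phase starts with $S\ge50\mu T$. While $x\ge x_0$, this bound persists because $\bar g^k\ge5\mu\ge50a\mu T$. By (6), $x$ then moves left and leaves that region within $1/\gamma$ steps. The remaining distance to $u_{j+1}$ is at most $7\mu/3$. For up to $5T$ further steps,
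$$S\ge(1-5aT)\,50\mu T-35\mu T\ge\mu T.$$
By (6), $x$ moves left by at least $\gamma/2$ per step, so it arrives within this time with $S>0$. This gives the starting condition of the next stage or, when $j=M$, of the mirrored sweep. The induction is complete.

*Duration.* Since $M+1\le1/\mu$, braking and coasting take at most $4/a+1/\gamma+6T/\mu\le C/\gamma$ steps per sweep. Each holding step produces a kick with conditional probability at least $1/(51T)$, and a sweep contains at most $1/\mu$ kicks. By Chernoff's bound, a sweep has more than $\lceil102/\gamma\rceil$ holding steps with conditional probability at most $e^{-1/(4\mu)}$. A union bound over at most $K$ sweeps finishes the case. ∎

### A.5 Proof of Proposition 5 in Case 6

Here the oracle is exact. We have $\gamma\le\epsilon^2$ and $\epsilon^2\gamma K\le64\Delta\le64$. We prescribe a trajectory and then fit an objective to it, using two classical results.

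**Assouad's embedding** [15]. *There are absolute constants $n_0$ and $C$ and a map $P:\mathbb R\to\mathbb R^{n_0}$ with $P(0)=0$ such that, for all $u$ and $v$,*
$$\sqrt{|u-v|}/C\le\|P(u)-P(v)\|\le\sqrt{|u-v|}/32.$$

**Whitney's extension** [16, Chapter VI, Theorem 4, rescaled by $\sqrt\Delta$]. *Suppose that finitely many triples $(\boldsymbol\theta^k,f_k,\mathbf v^k)$ satisfy $|f_k|\le A\Delta$, $\|\mathbf v^k\|\le A\sqrt\Delta$ and, for all $j,k$,*
$$\|\mathbf v^k-\mathbf v^j\|\le A\|\boldsymbol\theta^k-\boldsymbol\theta^j\|,\qquad|f_k-f_j-\langle\mathbf v^j,\boldsymbol\theta^k-\boldsymbol\theta^j\rangle|\le A\|\boldsymbol\theta^k-\boldsymbol\theta^j\|^2.$$
*Then some function $f$ has these values and gradients, satisfies $|f|\le C'A\Delta$, and has a $C'A$-Lipschitz gradient. The constant $C'$ depends only on the dimension.*

*The trajectory.* We use coordinates $(y_+,y_-,x,\tilde x,\mathbf z)$ with $\mathbf z\in\mathbb R^{n_0}$. Let $N=\lceil1/\gamma\rceil$, let $x$ follow the $2N$-orbit, and put $\tilde x^k=x^{k+N}$. As $\gamma\to0$ we have $\rho_{2N}\to\tanh1$, so $\rho_{2N}\in[3/4,4/5]$. Thus $x$ swings. Generate $y_\pm^k$ and $g_\pm^k$ from $x$ as in Lemma 7.

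Let $\mathbf p^k=P(\epsilon^2\gamma(k-1))$, so that $\|\mathbf p^k\|\le1/4$. Start at $\mathbf z^1=0$. In coordinate $i$, use the sign $+1$ if $z_i^k\ge p_i^k$, and $-1$ otherwise. Then $|z_i^k|\le1/2$, and each step moves by at least $\gamma/2$ in the chosen direction.

At the first index $j$ of a run of equal signs, $|z_i^j-p_i^j|\le2\gamma+\epsilon\sqrt\gamma\le3\epsilon^2$. At a later index $k$ of that run, with $t=\gamma(k-j)$,
$$|z_i^k-p_i^k|\le3\epsilon^2+\epsilon\sqrt t-t/2\le4\epsilon^2.$$

*Separation.* Let $j<k$ and $t=\gamma(k-j)$. If $t\le1$, one of $x$ and $\tilde x$ is monotone between these indices, because their turning times alternate at spacing $N$. Its speed is at least $\gamma/5$. If $t>1$, then $\|\mathbf z^k-\mathbf z^j\|\ge\epsilon\sqrt t/C-C\epsilon^2$. Therefore
$$C\|\boldsymbol\theta^k-\boldsymbol\theta^j\|^2\ge\begin{cases}t^2,&t\le1,\\\epsilon^2t,&t>1.\end{cases}\tag{7}$$
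In particular, the points are distinct.

*Interpolation.* Set $\mathbf v^k=(g_+^k,g_-^k,0,\dots,0)$, $f_1=0$ and $f_{k+1}=f_k+\langle\mathbf v^k,\boldsymbol\theta^{k+1}-\boldsymbol\theta^k\rangle$. The vector $\mathbf v^k$ is a $2$-Lipschitz function of $\boldsymbol\theta^k$, and $|g_\pm^k|\le3\epsilon$. Since $y_\pm=g_\pm\pm\epsilon x$, each of the two coordinates satisfies
$$g^l(y^{l+1}-y^l)=\tfrac12\big((g^{l+1})^2-(g^l)^2\big)-\tfrac12(g^{l+1}-g^l)^2\pm\epsilon g^l(x^{l+1}-x^l).$$
Summing over $l$ and using $\gamma\le\epsilon^2$ gives $|f_k-f_j|\le C\epsilon^2(1+t)$. In particular, $|f_k|\le C\Delta$.

Now consider the remainder
$$f_k-f_j-\langle\mathbf v^j,\boldsymbol\theta^k-\boldsymbol\theta^j\rangle=\sum_{l=j}^{k-1}\langle\mathbf v^l-\mathbf v^j,\boldsymbol\theta^{l+1}-\boldsymbol\theta^l\rangle.$$
The right side is at most $Ct^2$ in absolute value. For $t>1$, the left side is at most $C\epsilon^2t$ in absolute value, because $y_\pm\in[0,2\epsilon]$. By (7), the remainder is at most $C\|\boldsymbol\theta^k-\boldsymbol\theta^j\|^2$ in absolute value. The same holds with $j$ and $k$ exchanged, since the two remainders sum to $\langle\mathbf v^k-\mathbf v^j,\boldsymbol\theta^k-\boldsymbol\theta^j\rangle$.

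Whitney's theorem gives a $C$-smooth $f$ with $|f|\le C\Delta$ and these gradients. Apply Lemma 6(ii) to the coordinates $x$, $\tilde x$ and $\mathbf z$. By induction on $k$, LION follows the prescribed trajectory on the perturbed objective, and Lemma 7 gives (5). This completes the proof of Proposition 5. ∎

### A.6 Proof of Theorem 2(ii)

The oracles above depend on the history, as Assumptions 2 and 3 allow. We now make the current iterate determine that history.

Each oracle has at most three outcomes per step. By splitting outcomes, arrange that step $k$ has exactly three, labelled $B_k\in\{1,2,3\}$, with positive conditional probabilities $p_1,p_2,p_3$. There are finitely many histories, so all these probabilities are at least some $p_*>0$.

Add three coordinates $\omega_1,\omega_2,\omega_3$ that start at zero and do not affect $f$. Give $\omega_i$ the stochastic gradient
$$\kappa\Big(\frac2{bp_*}\Big)^k\big(\mathbf 1\{B_k=i\}-p_i\big),$$
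with $\kappa>0$ so small that the added variance is at most $\sigma^2$. By Lemma 6(i), $s_i^k=1$ if $B_k=i$, and $s_i^k=-1$ otherwise. Moreover,
$$\omega_i^{k+1}=-\gamma\sum_{j\le k}q^{k-j}s_i^j.$$

Suppose that two different histories lead to the same iterate. Subtract these expressions for a suitable $i$, and divide by $2$ if the histories have equal length. This shows that $q$ is a root of an integer polynomial with leading coefficient $\pm1$. Then $\gamma$ is an algebraic integer, contrary to assumption.

So distinct histories $\nu$ have distinct iterates $\boldsymbol\theta_\nu$. Realize the noise that follows $\nu$ as a function $\boldsymbol\xi_\nu(\zeta)$ of a uniform variable $\zeta\in[0,1]$. Fix a smooth bump $\chi$ that is supported in the unit ball and equals $1$ near the origin. Put
$$\hat f(\boldsymbol\theta,\zeta)=f(\boldsymbol\theta)+\sum_\nu\chi\Big(\frac{\boldsymbol\theta-\boldsymbol\theta_\nu}r\Big)\langle\boldsymbol\xi_\nu(\zeta),\boldsymbol\theta-\boldsymbol\theta_\nu\rangle,$$
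with $r$ small enough that the supports are disjoint.

Then $\mathbb E\hat f=f$. On the support belonging to $\nu$, the gradient noise has mean zero and norm at most $C\|\boldsymbol\xi_\nu(\zeta)\|$, so its variance is at most $C\sigma^2$ everywhere. At $\boldsymbol\theta_\nu$ it equals $\boldsymbol\xi_\nu(\zeta)$, so independent samples reproduce the law of the run. The scaling in A.1 preserves this form, with the same sample used in every block. ∎

### A.7 Proof of Theorem 4

Write $a=1-\beta_1=1-\beta_2$ and $\mathbf e^k=\mathbf c^k-\nabla f(\boldsymbol\theta^k)$. The step $\boldsymbol\theta^{k+1}-\boldsymbol\theta^k$ minimizes $\langle\mathbf c^k,\mathbf u\rangle$ over feasible displacements with $\|\mathbf u\|_\infty\le\eta$. Comparing it with the minimizer for the true gradient gives
$$\langle\nabla f(\boldsymbol\theta^k),\boldsymbol\theta^{k+1}-\boldsymbol\theta^k\rangle\le-\sum_i|\nabla_if(\boldsymbol\theta^k)|\min\{\eta,h_i\}+2\eta\|\mathbf e^k\|_1.$$
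Treating $h_i\ge\eta$ and $h_i<\eta$ separately shows that $\eta|\mathcal G_i|\le|\nabla_if|\min\{\eta,h_i\}+L\eta^2$. Smoothness then yields
$$f(\boldsymbol\theta^{k+1})-f(\boldsymbol\theta^k)\le-\eta\|\mathcal G(\boldsymbol\theta^k)\|_1+2\eta\sqrt d\,\|\mathbf e^k\|+\tfrac32L\eta^2d.\tag{8}$$

We bound the momentum error as in [3]. For $k\ge2$,
$$\mathbf e^k=(1-a)\big(\mathbf e^{k-1}+\nabla f(\boldsymbol\theta^{k-1})-\nabla f(\boldsymbol\theta^k)\big)+a\big(\mathbf g^k-\nabla f(\boldsymbol\theta^k)\big).$$
Unrolling this recursion and using the orthogonality of the noise terms gives
$$\mathbb E\|\mathbf e^k\|\le(1-a)^{k-1}\sigma+\frac{L\eta\sqrt d}a+\sigma\sqrt a.$$
Summing (8), we obtain
$$\frac1K\sum_{k=1}^K\mathbb E\|\mathcal G(\boldsymbol\theta^k)\|_1\le\frac\Delta{\eta K}+2\sqrt d\Big(\frac\sigma{aK}+\frac{L\eta\sqrt d}a+\sigma\sqrt a\Big)+\frac32L\eta d.$$
Under (2), the first term equals $\sqrt d\,V_K$, each term in parentheses is at most $V_K$, and $L\eta d=a\sqrt d\,V_K$. The total is at most $9\sqrt d\,V_K$. ∎

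## References

[1] X. Chen et al. Symbolic discovery of optimization algorithms. NeurIPS, 2023.

[2] L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. ICLR, 2024.

[3] Y. Dong, H. Li, Z. Lin. Convergence rate analysis of LION. arXiv:2411.07724.

[4] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. 29, 2019.

[5] M.-E. Sfyraki, J.-K. Wang. Lions and Muons: Optimization via stochastic Frank–Wolfe under heavy-tailed noise. ICML, 2026. arXiv:2506.04192.

[6] I. M. Bomze, F. Rinaldi, D. Zeffiro. Frank–Wolfe and friends: A journey into projection-free first-order optimization methods. arXiv:2106.10261.

[7] M. D. Canon, C. D. Cullum. A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm. SIAM J. Control 6, 1968.

[8] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program. 199, 2023.

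[9] G. Buzaglo, G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787.

[10] H. Tao, D. Yu, D. Zou, L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906.

[11] S. P. Karimireddy, Q. Rebjock, S. U. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

[12] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[13] P. Reimann. Brownian motors: Noisy transport far from equilibrium. Phys. Rep. 361, 2002.

[14] H. Whitney. A function not constant on a connected set of critical points. Duke Math. J. 1, 1935.

[15] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France 111, 1983.

[16] E. M. Stein. Singular Integrals and Differentiability Properties of Functions. Princeton University Press, 1970.
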